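# On the characterization of conjugation and biconjugation in separable Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitzpatrick and Simons determined how conjugation and biconjugation act on the pointwise maximum of two convex functions. We prove converses for a separable Banach space $E$, assuming neither bijectivity nor continuity. Suppose that a map obeys their two formulae for the conjugate, reverses additive constants, and has in its range a real-valued function with real-valued conjugate. Then it is conjugation, up to an affine change of variables and a fixed additive term. This fails for the nonseparable space $C[0,\omega_1]$. Corresponding axioms for biconjugation, with a coercivity and a separation condition, have the identity and biconjugation as their only solutions up to affine isomorphism exactly when $E$ does not contain $\ell^1$.

## Introduction

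Throughout, $E$ and $F$ are real Banach spaces, $E\ne\{0\}$, $B$ is the closed unit ball of $E$, and $E$ is regarded as a subspace of $E^{**}$. As in [7], $\mathcal{PCLSC}(E)$ is the set of proper convex lower semicontinuous functions on $E$, and $\mathcal{CC}(E)$ consists of its real-valued members, which are automatically continuous. Those that are bounded, and hence Lipschitz, on bounded sets form $\mathcal{CLB}(E)$. We call $f$ *coercive* if $f(x)\to\infty$ as $\|x\|\to\infty$. The indicator and distance functions of a set $C$ are $I_C$ and $d_C$, and $I_x:=I_{\{x\}}$. An *affine isomorphism* is a continuous affine bijection.

Let $f,g\in\mathcal{PCLSC}(E)$. Their pointwise maximum is $f\vee g$. If $\operatorname{dom}f^*\cap\operatorname{dom}g^*\ne\emptyset$, they have a largest common minorant $f\wedge g$ in $\mathcal{PCLSC}(E)$. It is the function written $f\wedge_0g$ in [7]:

$$(f\wedge g)(w)=\lim_{\varepsilon\to0}\ \inf\big\{tf(u)+(1-t)g(v):\ 0<t<1,\ \|tu+(1-t)v-w\|<\varepsilon\big\}.\tag{0.1}$$

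By [7], Theorem 11,

$$(f\wedge g)^*=f^*\vee g^*.\tag{0.2}$$

Condition $(\mathcal{AB})$ of Attouch and Brézis [2] requires $\bigcup_{\lambda>0}\lambda(\operatorname{dom}f-\operatorname{dom}g)$ to be a closed subspace. Under this condition, Fitzpatrick and Simons proved in [7], Theorems 2 and 6, that

$$(f\vee g)^*=f^*\wedge g^*\tag{0.3}$$

and

$$(f\vee g)^{**}=f^{**}\vee g^{**}\quad\text{on }E^{**}.\tag{0.4}$$

These formulae were revisited and extended by Boţ and Wanka [4], by Zălinescu [14] and, for countable suprema, by Correa, Hantoute and López [6].

We ask here which other maps obey them. The operation $\wedge$ in (0.3) uses only the norm topology of $E^*$, so the question makes sense for a map $T:\mathcal{PCLSC}(E)\to\mathcal{PCLSC}(F)$ with $F$ arbitrary. Consider the following conditions.

- **(T1)** $T(f\wedge g)=Tf\vee Tg$ whenever $\operatorname{dom}f^*\cap\operatorname{dom}g^*\ne\emptyset$.
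- **(T2)** $T(f\vee g)=Tf\wedge Tg$ whenever $f$ and $g$ satisfy $(\mathcal{AB})$.
- **(T3)** $T(f+c)=Tf-c$ for all $c\in\mathbb R$.
- **(T4)** The range of $T$ contains a function $p$ such that $p$ and $p^*$ are real-valued (for instance, $p=\|\cdot\|^2$).

Theorem 3 lists all such maps when $E$ is separable. In particular, if $T0=I_0$ and $TI_0=0$ then *$F$ is isomorphic to $E^*$ and $T$ is conjugation*. Remark 4 shows that (T4) cannot be omitted. Remark 5 shows that the theorem is false for $E=C[0,\omega_1]$.

Artstein-Avidan and Milman [1] characterized conjugation on $\mathbb R^n$ among the bijections that reverse order in both directions. Iusem, Reem and Svaiter [9] extended this to Banach spaces, for bijections onto the weak\* lower semicontinuous members of $\mathcal{PCLSC}(E^*)$. In their theorem, the dual space and its weak\* topology are part of the data. Cheng and Luo [5] showed that $\mathcal{PCLSC}(E)$ has such a bijection onto itself only if $E$ is reflexive. Without bijectivity, lattice endomorphisms and dualities of convex sets in $\mathbb R^n$ were determined by Gruber [8], Böröczky and Schneider [3] and Slomka [13]. We know of no earlier result of this last kind in infinite dimensions. Condition (T3) comes from Singer's definition of an abstract conjugation [12], which also assumes a rule for arbitrary infinite infima. Since (T3) is not assumed in [1] or [9], Theorem 3 does not contain their results.

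Biconjugation leads to a different picture. We call $S:\mathcal{CLB}(E)\to\mathcal{CC}(F)$ a *morphism* if:

- **(S1)** $S(f\vee g)=Sf\vee Sg$ for all $f$ and $g$.
- **(S2)** $S(f\wedge g)=Sf\wedge Sg$ whenever $f$ and $g$ are coercive.
- **(S3)** $S0=0$, and $S(f+c)=Sf+c$ for all $c\in\mathbb R$.

A morphism is *trivial* if it has the form $Sf=f\circ\pi$ for a continuous affine map $\pi:F\to E$. Biconjugation is a morphism: (S1) is (0.4), and (S2) follows from (0.2) and (0.3), because the conjugates of two coercive functions satisfy $(\mathcal{AB})$. Iterated biconjugates and ultrapowers give further examples.

Theorem 9 shows that, when $E$ is separable, biconjugation is present in *every* nontrivial morphism. There is a continuous affine map $\pi:F\to E^{**}$ such that

$$f^{**}(z)=\lim_{\varepsilon\to0}\ \inf\big\{Sf(y):\ \|\pi y-z\|<\varepsilon\big\}\qquad(f\in\mathcal{CLB}(E))\tag{0.5}$$

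whenever $z$ is the weak\* limit of a sequence in $E$.

Call $S$ *reduced* if $S\|\cdot\|$ is coercive and the functions $Sx^*$, $x^*\in E^*$, separate the points of $F$. For separable $E$, we deduce in Theorem 10 that the identity and biconjugation are the only reduced morphisms, up to affine isomorphism, if and only if $E$ does not contain $\ell^1$. By Theorem 11, a separable nonreflexive space $E$ has a nontrivial morphism with $F$ separable if and only if $E^{**}$ is separable. By Theorem 12, the spaces $\ell^p$ and $L^p[0,1]$, $1\le p<\infty$, have no such morphism. We have not settled this last question for all reflexive spaces.

We shall use the following form of (0.1). If $f,g\in\mathcal{CC}(E)$ and $f\wedge g$ is defined then

$$f\wedge g=\inf_{0<t<1}M_t,\quad\text{where}\quad M_t(w):=\inf\big\{tf(u)+(1-t)g(v):\ tu+(1-t)v=w\big\}.\tag{0.6}$$

Indeed, $M_t(w)$ is jointly convex in $(t,w)$ by the computation in [7], Lemma 9(d). So $\inf_tM_t$ is a real convex minorant of $f$ and $g$, and is therefore continuous. It majorizes every other such minorant.

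Theorems 10 and 11 also depend on the following result of Odell and Rosenthal [11].

**Theorem 1.** *If $E$ is separable and has no subspace isomorphic to $\ell^1$ then each element of $E^{**}$ is the weak\* limit of a sequence in $E$.*

## The representation by ultrafilters

None of our axioms mentions the sum of two nonconstant functions. The first half of the next proof recovers sums from the lattice operations. The second half is the familiar Stone–Kakutani representation argument.

**Lemma 2.** *Let $\mathcal A$ be a convex set of real functions on a nonempty set $X$ that contains $0$ and is stable under $\vee$ and the addition of constants. Let $S:\mathcal A\to\mathcal{CC}(F)$ commute with these two operations. Suppose that each element of $\mathcal A$ is majorized by some $\omega\in\mathcal A$ with the following property: whenever $\varphi_1,\dots,\varphi_m\in\mathcal A$ and all the $\varphi_i-\omega$ are bounded, there exists $\varphi_0\in\mathcal A$ such that*

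$$\varphi_0\le\min_{1\le i\le m}\varphi_i\quad\text{and}\quad S\varphi_0=S\varphi_1\wedge\dots\wedge S\varphi_m.\tag{2.1}$$

*Then, for each $y\in F$, there is an ultrafilter $\mathcal U_y$ on $X$ such that*

$$S\varphi(y)=S0(y)+\lim_{\mathcal U_y}\varphi\qquad(\varphi\in\mathcal A).$$

**Proof.** Since $S$ preserves $\vee$, it is increasing. Let $\varphi,\psi\in\mathcal A$ and $\mu:=\frac12(\varphi+\psi)$. We claim that

$$S\mu=\tfrac12(S\varphi+S\psi).\tag{2.2}$$

For every $c\in\mathbb R$, $\mu\le(\varphi+c)\vee(\psi-c)$. Applying $S$ and taking $c=\frac12(S\psi-S\varphi)(y)$ gives "$\le$" in (2.2) at $y$.

For the opposite inequality, choose $\omega\ge\varphi\vee\psi$ as in the hypothesis, and let $N,\varepsilon>0$. Put $\varphi':=\varphi\vee(\omega-2N)$ and $\psi':=\psi\vee(\omega-2N)$. Then

$$|\varphi'-\psi'|\le2N\quad\text{and}\quad\tfrac12(\varphi'+\psi')\le\mu\vee(\omega-N).$$

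Let $c_1,\dots,c_m$ be an $\varepsilon$-net in $[-N,N]$, and put $\varphi_i:=(\varphi'+c_i)\vee(\psi'-c_i)$. Each $\varphi_i-\omega$ is bounded, and $\min_i\varphi_i\le\frac12(\varphi'+\psi')+\varepsilon$. Each $S\varphi_i$ majorizes the continuous convex function $\frac12(S\varphi+S\psi)$. So, with $\varphi_0$ as in (2.1),

$$\tfrac12(S\varphi+S\psi)\le S\varphi_0\le\big[S\mu\vee(S\omega-N)\big]+\varepsilon.$$

Letting $N\to\infty$ and $\varepsilon\to0$ proves (2.2).

Now fix $y$, put $\chi(\varphi):=S\varphi(y)-S0(y)$, and let

$$D:=\{2^n(\varphi-\psi):\ n\ge0,\ \varphi,\psi\in\mathcal A\}.$$

Since $\varphi/2\in\mathcal A$ and $\chi(\varphi/2)=\chi(\varphi)/2$, any two such expressions can be rewritten with the same $n$. It follows from this and (2.2) that $D$ is an additive group and that $\chi$ has a well defined additive extension to $D$.

The identity $(\varphi-\psi)^+=(\varphi\vee\psi)-\psi$ shows that $u^+\in D$ and $\chi(u^+)=\chi(u)^+$ for all $u\in D$. Thus $\chi$ is increasing and $\chi(|u|)=|\chi(u)|$. Also $\chi(c)=c$ for constants $c$.

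Given $\psi_1,\dots,\psi_m\in\mathcal A$, the function $u:=\sum_i|\psi_i-\chi(\psi_i)|$ therefore satisfies $\chi(u)=0$, and so $\inf_Xu=0$. Hence the sets $\{|\varphi-\chi(\varphi)|<\varepsilon\}$, for $\varphi\in\mathcal A$ and $\varepsilon>0$, have the finite intersection property. Let $\mathcal U_y$ be an ultrafilter containing them. ▌

## The characterization of the conjugate

**Theorem 3.** *Let $E$ be separable. A map $T:\mathcal{PCLSC}(E)\to\mathcal{PCLSC}(F)$ satisfies (T1)–(T4) if, and only if, there exist a Banach space $G$ (possibly $\{0\}$), an affine isomorphism $A:E^*\times G\to F$, a point $z\in E^{**}$ and a function $k\in\mathcal{CC}(G)$ with $k^*$ real-valued such that, for all $f$, $x^*$ and $w$,*

$$Tf\big(A(x^*,w)\big)=f^*(x^*)+\langle x^*,z\rangle+k(w).\tag{3.1}$$

*If, in addition, $T0=I_0$ and $TI_0=0$ then $Tf=f^*\circ\pi$ for a linear isomorphism $\pi$ of $F$ onto $E^*$.*

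**Proof.** Suppose that (3.1) holds. Then (T1) follows from (0.2), (T3) is obvious, and we obtain (T4) by taking $f=\|\cdot\|^2$. The conjugate of the right side of (3.1) is $(x^{**},w^*)\mapsto f^{**}(x^{**}-z)+k^*(w^*)$. So (T2) follows from (0.4), (0.2) and the injectivity of conjugation. If $T0=I_0$ then $G=\{0\}$, $A$ is linear and $k=0$. If also $TI_0=0$ then $z=0$.

Conversely, suppose that $T$ satisfies (T1)–(T4). By (T1), $T$ reverses order. Choose $q$ such that $p:=Tq$ is as in (T4), and put $h:=TI_0$.

*Step 1. The functions $q$ and $q^*$ are real-valued.* Suppose that $q(x)=\infty$. For $n\ge1$, choose a continuous affine function $\ell_n\le q$ with $\ell_n(x)\ge n$. Since $I_x\vee\ell_n=I_x+\ell_n(x)$, (T2) and (T3) give

$$TI_x-n\ge TI_x\wedge T\ell_n\ge TI_x\wedge p.$$

The last function is defined, and proper, because $\operatorname{dom}p^*=F^*$. Letting $n\to\infty$ at a point of $\operatorname{dom}TI_x$ gives a contradiction. So $q\in\mathcal{CC}(E)$.

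Let $\mathcal Q$ be the set of $f\in\mathcal{PCLSC}(E)$ for which $f-q$ is bounded below. It contains every $I_x$. If $f\ge q-c$ then $Tf\le p+c$, so $T$ maps $\mathcal Q$ into $\mathcal{CC}(F)$.

For each $y\in F$, the function $x\mapsto TI_x(y)$ is convex. To see this, put $c_i:=TI_{x_i}(y)$ and apply $T$ to

$$I_{tx_1+(1-t)x_2}+tc_1+(1-t)c_2\ge(I_{x_1}+c_1)\wedge(I_{x_2}+c_2)\qquad(0<t<1).$$

Now let $x^*\in E^*$, and choose $y\in\operatorname{dom}Tx^*$. Since $I_x+\langle x,x^*\rangle\ge x^*$, the convex function $x\mapsto TI_x(y)-\langle x,x^*\rangle$ is bounded above on $E$, and so has the constant value $h(y)$. Since $TI_x(y)\le p(y)+q(x)$, we obtain $q^*(x^*)\le p(y)-h(y)<\infty$.

*Step 2. Construction of a map $\pi:F\to E^*$.* Let $\mathcal A:=\{f^*:f\in\mathcal Q\}$. This is the set of real, weak\* lower semicontinuous convex functions on $E^*$ that are majorized by $q^*$ plus a constant. Put $S(f^*):=Tf$. By (0.2), (T1) and (T3), $S$ commutes with $\vee$ and with the addition of constants.

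If the functions $f_i^*-q^*$ are bounded then so are the $f_i-q$. Thus the $f_i$ are continuous, and (T2) gives (2.1) with $\varphi_0=(f_1\vee\dots\vee f_m)^*$. So Lemma 2 applies, with $\omega=q^*+c$, and

$$Tf(y)=h(y)+\lim_{\mathcal U_y}f^*\qquad(f\in\mathcal Q,\ y\in F).\tag{3.2}$$

Since $q$ is bounded near $0$, $q^*$ is coercive. Since $\lim_{\mathcal U_y}q^*$ is finite, $\mathcal U_y$ contains a bounded set, and so has a weak\* limit $\pi y\in E^*$. By (3.2),

$$TI_x(y)=\langle x,\pi y\rangle+h(y).\tag{3.3}$$

This is convex and continuous in $y$. Replacing $x$ by $\pm nx$, dividing by $n$ and letting $n\to\infty$, we see that $\pi$ is affine. It is continuous by the closed graph theorem.

*Step 3. For all $f\in\mathcal{PCLSC}(E)$,*

$$Tf=f^*\circ\pi+h.\tag{3.4}$$

The difficulty is that $f^*$ need not be weak\* continuous on bounded sets. We get round this by generating $E$ from two locally compact cones.

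Choose $e\in E$ and $e^*\in E^*$ with $\|e\|=\|e^*\|=\langle e,e^*\rangle=1$, and a dense sequence $(x_n)$ in $E$ with $\|x_n\|\le n$. Put

$$K:=\overline{\operatorname{co}}\{x_n/(2n^2):n\ge1\}\quad\text{and}\quad C:=\bigcup_{\lambda\ge0}\lambda(e+K).$$

Then $K$ is compact and $0\in K\subset\frac12B$. So $C$ is a closed convex cone, its bounded subsets are relatively compact, and $\|x\|\le3\langle x,e^*\rangle$ on $C$. Moreover, $C-C$ contains every $x_n$.

First let $f\in\mathcal Q$ with $\operatorname{dom}f\subset C$, and let $R>0$. Since $q^*(3(R+1)e^*)$ is finite, there exists $b$ such that $f\ge(R+1)\|\cdot\|-b$. So, for $\|x^*\|\le R$, the supremum defining $f^*(x^*)$ can be restricted to a fixed compact subset of $C$. Hence $f^*$ is weak\* continuous on bounded sets, and (3.2) gives (3.4).

Next let $f\in\mathcal{PCLSC}(E)$ with $\operatorname{dom}f\subset C$. The previous case applies to $f_N:=f\vee(q-N)$. As $N\to\infty$, $f_N$ decreases to $f$, and so $f_N^*$ increases to $f^*$. By (T2),

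$$Tf_N=Tf\wedge(p+N).$$

Since $p^*$ is real-valued, each continuous affine minorant of $Tf$ lies below $p+N$ for large $N$. Thus $Tf_N$ increases to $Tf$, and (3.4) holds for $f$. The same argument works when $\operatorname{dom}f\subset-C$.

Since $C-C$ is dense, each $x^*\in E^*$ satisfies $x^*=(x^*+I_C)\wedge(x^*+I_{-C})$. So (T1) and (0.2) give

$$Tx^*=I_{x^*}\circ\pi+h.\tag{3.5}$$

Finally, let $f$ and $y$ be arbitrary. For $x\in\operatorname{dom}f$ we have $f\le I_x+f(x)$, so (3.3) gives $Tf(y)\ge f^*(\pi y)+h(y)$. If $f^*(\pi y)<\infty$ then $f\ge\pi y-f^*(\pi y)$, and (3.5) with $x^*=\pi y$ gives the opposite inequality. This proves (3.4). Since $Tx^*$ is proper, (3.5) also shows that $\pi$ is onto.

*Step 4. The splitting of $F$.* For $x^*\in E^*$ and $\eta\in F^*$, put

$$\beta(x^*,\eta):=(Tx^*)^*(\eta)=\sup\{\langle y,\eta\rangle-h(y):\ \pi y=x^*\}.$$

Since $x^*\le q+q^*(x^*)$,

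$$\beta(x^*,\eta)\le q^*(x^*)+p^*(\eta)<\infty.\tag{3.6}$$

The expression as a supremum shows that $\beta(\cdot,\eta)$ is concave. It is also convex. Indeed, the map $f\mapsto(Tf)^*(\eta)$ is increasing, commutes with the addition of constants and, by (T2) and (0.2), preserves the maximum of two continuous affine functions. Put $c_i:=\beta(x_i^*,\eta)$ and apply this map to

$$t(x_1^*-c_1)+(1-t)(x_2^*-c_2)\le(x_1^*-c_1)\vee(x_2^*-c_2).$$

Consequently $\rho(x^*,\eta):=\beta(x^*,\eta)-\beta(0,\eta)$ is linear in $x^*$, and

$$\pm\rho(x^*,\cdot)=\lim_{n\to\infty}\tfrac1n\beta(\pm nx^*,\cdot).$$

The functions on the right are convex and weak\* lower semicontinuous. The convergence is uniform on a closed ball about $0$ on which the continuous function $\beta(0,\cdot)$ is bounded. So $\rho(x^*,\cdot)$ is affine, and weak\* continuous on that ball. By the Banach–Dieudonné theorem,

$$\rho(x^*,\eta)=\langle jx^*,\eta\rangle-z(x^*)$$

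for some linear maps $j:E^*\to F$ and $z:E^*\to\mathbb R$. By (3.6), $\rho$ is bounded above near $(0,0)$, so $z$ and $j$ are continuous. Comparing conjugates, we find that

$$Tx^*=T0(\,\cdot-jx^*)+\langle x^*,z\rangle.\tag{3.7}$$

Fix $y_0\in\pi^{-1}(0)$, and put

$$G:=\pi^{-1}(0)-y_0,\qquad k(w):=h(y_0+w),\qquad A(x^*,w):=y_0+jx^*+w.$$

By (3.5) and (3.7), $\pi^{-1}(x^*)=jx^*+\pi^{-1}(0)$ and $h(A(x^*,w))=\langle x^*,z\rangle+k(w)$. So $A$ is an affine isomorphism, and (3.4) becomes (3.1). Since $(T0)^*$ is real-valued, so is $k^*$, by the Hahn–Banach theorem. ▌

**Remark 4.** Condition (T4) cannot be omitted. Let $E=\mathbb R$ and $F=\mathbb R^2$. Put $Tf(y,s):=f^*(y)$ if $\operatorname{dom}f$ is bounded above, and $Tf(y,s):=f^*(y)+I_0(s)$ otherwise. The convex hull of two intervals is bounded above exactly when both are, and their intersection, if nonempty, is bounded above exactly when at least one is. It follows that $T$ satisfies (T1)–(T3). Also $T0=I_0$ and $TI_0=0$, but $F$ is not isomorphic to $E^*$.

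**Remark 5.** Separability cannot be omitted either. Let $E=C[0,\omega_1]$, so that $E^*=\ell^1([0,\omega_1])$, and let $e_\alpha$ be evaluation at $\alpha$. Let $F:=E^*\times\mathbb R$, with norm $\|y\|+|t|$. The extra coordinate plays the part of Dieudonné's measure. We use the standard facts about closed unbounded ("club") and stationary subsets of $\omega_1$, including Fodor's lemma; see [10], Chapter 8.

For $f\in\mathcal{PCLSC}(E)$ and $(y,t)\in F$, the function $\psi(\alpha):=f^*(y+te_\alpha)$ is lower semicontinuous and bounded below on $[0,\omega_1)$. Put

$$Tf(y,t):=\inf\{c\in\mathbb R:\ \{\psi\le c\}\text{ is uncountable}\},$$

where $\inf\emptyset=\infty$. Each set $\{\psi\le c\}$ is either countable or a club, so

$$Tf(y,t)=f^*(y+te_\alpha)\quad\text{for all }\alpha\text{ in some club}.$$

Since a countable intersection of clubs is a club, $Tf$ is convex and lower semicontinuous, and (T1) and (T3) hold. Also $Tf(y,0)=f^*(y)$, so $Tf$ is proper. Furthermore,

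$$T(\tfrac12\|\cdot\|^2)=\tfrac12\|\cdot\|^2,\qquad T0=I_0,\qquad TI_0=0.$$

However, $TI_x(y,t)=\langle x,y+te_{\omega_1}\rangle$, and these functions do not separate the points of $F$. So the conclusion of Theorem 3 fails.

It remains to check (T2), in which "$\le$" is clear. Let $f$ and $g$ satisfy $(\mathcal{AB})$, let $T(f\vee g)(y,t)<c$, and let $\varepsilon>0$. By (0.3) and (0.1), for all $\alpha$ in a club of limit ordinals there exist $\rho_\alpha\in(0,1)$ and $u_\alpha,v_\alpha\in E^*$ with

$$\|\rho_\alpha u_\alpha+(1-\rho_\alpha)v_\alpha-y-te_\alpha\|<\varepsilon\quad\text{and}\quad\rho_\alpha f^*(u_\alpha)+(1-\rho_\alpha)g^*(v_\alpha)<c.\tag{5.1}$$

Pass to a stationary set $\Sigma_0$ on which $u_\alpha$ and $v_\alpha$ are bounded and $\rho_\alpha$ stays away from $0$ and $1$. Let $u_\alpha''$ be the restriction of $u_\alpha$ to $[\alpha,\omega_1)$, let $r_\alpha$ be the sum of its coordinates, and put $u_\alpha':=u_\alpha-u_\alpha''$. Define $v_\alpha''$, $s_\alpha$ and $v_\alpha'$ in the same way.

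The pair $(u'_\alpha,v'_\alpha)$ can be approximated arbitrarily well by pairs supported in $[0,\xi]\cup\{\omega_1\}$ with $\xi<\alpha$. For fixed $\xi$, such pairs form a separable space. So Fodor's lemma gives stationary sets $\Sigma_0\supset\Sigma_1\supset\cdots$ such that the oscillation of

$$\alpha\mapsto\big(u'_\alpha,\ v'_\alpha,\ r_\alpha,\ s_\alpha,\ \rho_\alpha,\ f^*(u_\alpha),\ g^*(v_\alpha)\big)$$

on $\Sigma_n$ tends to $0$. Let $(u,v,r,s,\rho,b_1,b_2)$ be the resulting limit. Then $\rho b_1+(1-\rho)b_2\le c$.

There is a club of ordinals $\xi$ that are limit points of every $\Sigma_n$ and lie above the supports of $u''_\alpha$ and $v''_\alpha$ for all $\alpha<\xi$ in $\Sigma_0$. For such $\xi$, choose $\alpha_n\in\Sigma_n$ increasing to $\xi$. Then $u_{\alpha_n}\to u+re_\xi$ and $v_{\alpha_n}\to v+se_\xi$ in the weak\* topology. By (5.1) and weak\* lower semicontinuity,

$$Tf(u,r)\le b_1,\qquad Tg(v,s)\le b_2,\qquad\|\rho(u,r)+(1-\rho)(v,s)-(y,t)\|\le\varepsilon.$$

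Since $\varepsilon$ is arbitrary, (0.1) gives $(Tf\wedge Tg)(y,t)\le c$. This proves (T2).

## The characterization of the biconjugate

From now on, $S:\mathcal{CLB}(E)\to\mathcal{CC}(F)$ denotes a morphism, and $\nu:=S\|\cdot\|$.

**Lemma 6.**

*(a) For each $y\in F$, there is an ultrafilter $\mathcal U_y$ on $E$, containing a bounded set, such that $Sf(y)=\lim_{\mathcal U_y}f$ for all $f$. In particular, $S$ is additive and positively homogeneous.*

*(b) Let $\pi y$ be the weak\* limit of $\mathcal U_y$ in $E^{**}$. Then $\pi$ is continuous and affine, and $Sf\ge f^{**}\circ\pi$ for all $f$.*

*(c) For all $x\in E$, $\inf_FSd_{\{x\}}=0$. Consequently, $E\subset\overline{\pi(F)}$.*

*(d) If $W\subset E$ is nonempty, bounded and convex, $\lambda>1$ and $y_1,y_2\in F$ then*

$$Sd_W\big(\lambda^{-1}y_1+(1-\lambda^{-1})y_2\big)\le\lambda^{-1}Sd_{\lambda W}(y_1)+\nu(y_2).$$

**Proof.** (a) Apply Lemma 2, majorizing $f$ by $\omega:=f\vee\|\cdot\|$ and taking $\varphi_0:=\varphi_1\wedge\dots\wedge\varphi_m$. The ultrafilter contains a bounded set because $\nu(y)<\infty$.

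(b) We have $\langle x^*,\pi y\rangle=Sx^*(y)=-S(-x^*)(y)$, which is continuous, convex and concave in $y$. So $\pi$ is affine, and it is continuous by the closed graph theorem. The inequality holds because $f^{**}$ is a weak\* lower semicontinuous extension of $f$.

(c) Let $d:=d_{\{x\}}$ and $m:=\inf_FSd\ge0$. Comparing conjugates shows that $\frac12d=d\wedge(\frac12d+1)$. Applying $S$ and taking infima gives $\frac12m=\min\{m,\frac12m+1\}$, so $m=0$. By (b), $\|\pi y-x\|\le Sd(y)$, which gives the second assertion.

(d) Put $t:=\lambda^{-1}$, $f:=d_{\lambda W}$ and $g:=\|\cdot\|$, and define $M_s$ as in (0.6). Then $d_W\le M_t$. For $c\in\mathbb R$, let

$$H_c:=\big(f+(1-t)c\big)\wedge(g-tc)=\inf_{0<s<1}\big[M_s+(s-t)c\big].$$

For $x\in E$, let $-c(x)$ be a subgradient at $t$ of the real convex function $s\mapsto M_s(x)$. Then $H_{c(x)}(x)=M_t(x)\ge d_W(x)\ge0$. It follows that $-f(x)/(1-t)\le c(x)\le g(x)/t$, so $c(\cdot)$ is bounded on bounded sets.

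Put $y:=ty_1+(1-t)y_2$ and $c:=\lim_{\mathcal U_y}c(\cdot)$. Since $|H_c-H_{c'}|\le|c-c'|$, part (a) gives $Sd_W(y)\le SH_c(y)$. Since $SH_c$ is convex,

$$SH_c(y)\le t\big[Sf(y_1)+(1-t)c\big]+(1-t)\big[\nu(y_2)-tc\big]\le tSf(y_1)+\nu(y_2).\quad▌$$

We measure the failure of $S$ to be trivial by the function

$$\delta:=\inf\{Sd_K:\ K\subset E\text{ is nonempty, compact and convex}\}.$$

The family on the right is directed downwards, so $\delta$ is convex. Since $0\le\delta\le\nu$, $\delta\in\mathcal{CC}(F)$. If $Sd_K(y)<r$ then $K+rB\in\mathcal U_y$, from which

$$\operatorname{dist}(\pi y,E)\le\delta(y).\tag{6.1}$$

If $\delta(y)=0$ then $\mathcal U_y$ contains balls of arbitrarily small radius, and so converges in norm. Thus $S$ is trivial if $\delta=0$.

For a bounded sequence $w=(w_n)$ in $E$, put $W_m:=\operatorname{co}\{w_n:n\ge m\}$ and

$$r_w:=\sup_{m\ge1}Sd_{W_m}.$$

We say that $w$ is *accessible* if $\inf_Fr_w=0$. By Lemma 6(c) and (d),

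$$\inf_Fr_w\le\lambda^{-1}\inf_Fr_{\lambda w}\qquad(\lambda>1).\tag{6.2}$$

If $\|x^*\|\le1$ then $x^*\le\sup_{W_m}x^*+d_{W_m}$, and so

$$\langle x^*,\pi y\rangle\le\limsup_n\langle w_n,x^*\rangle+r_w(y).\tag{6.3}$$

In particular, if $w_n\to z$ in the weak\* topology of $E^{**}$ then

$$\|\pi y-z\|\le r_w(y).\tag{6.4}$$

The space $F$ has no compactness that would supply limit points. The next lemma is our substitute for it. Fix $\gamma\in\mathcal{CC}(F)$ with $\gamma\le\delta$. For a nonempty bounded convex set $U\subset E$, put

$$a_L(U):=\sup_F\,[\gamma-L\,Sd_U]\quad(L\ge1)\qquad\text{and}\qquad a(U):=\inf_{L\ge1}a_L(U)=\lim_{L\to\infty}a_L(U).$$

These quantities increase with $U$ and depend only on its closure. Also $a_L(U)\le\operatorname{diam}U$, because $\gamma\le Sd_{\{u\}}\le Sd_U+\operatorname{diam}U$ for $u\in U$.

**Lemma 7.**

*(a) If $\gamma$ takes a positive value then $a(RB)>0$ for some $R>0$.*

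*(b) If $U$ and $V$ are nonempty, bounded and convex then $a(\operatorname{co}(U\cup V))=a(U)\vee a(V)$.*

*(c) If $w$ is a bounded sequence, $a(W_1)>0$ and $\varepsilon>0$ then there exists $y\in F$ with $\gamma(y)>0$ and $r_w(y)<\varepsilon$.*

**Proof.** (a) If $\gamma(y)>0$ and $R>\nu(y)$ then $Sd_{RB}(y)=0$, so $a(RB)\ge\gamma(y)$.

(b) Comparing conjugates shows that $d_{\operatorname{co}(U\cup V)}=d_U\wedge d_V$. So, by (S2), for all $\varphi\in\mathcal{CC}(F)$,

$$\varphi\le Sd_U\ \text{ and }\ \varphi\le Sd_V\quad\Longrightarrow\quad\varphi\le Sd_{\operatorname{co}(U\cup V)}.\tag{7.1}$$

Apply this to $\varphi:=L^{-1}\big[\gamma-(a_L(U)\vee a_L(V))\big]$ and let $L\to\infty$. This gives "$\le$", and "$\ge$" follows from monotonicity.

(c) Write $a$ and $a_L$ for $a(W_1)$ and $a_L(W_1)$. Put $D:=\operatorname{diam}W_1$ and $\theta:=a/D\in(0,1]$. Fix $m,L\ge1$, and let

$$K:=\operatorname{co}\{w_1,\dots,w_m\}\quad\text{and}\quad\psi:=\gamma+\theta Sd_{W_m}-a_L.$$

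Since $\gamma\le Sd_K$ and $d_{W_m}\le d_K+D$,

$$\psi\le(1+\theta)Sd_K+a-a_L\le(L+1)Sd_K.$$

Since $\gamma-a_L\le L\,Sd_{W_1}\le L\,Sd_{W_m}$, we also have $\psi\le(L+1)Sd_{W_m}$. Now $W_1=\operatorname{co}(K\cup W_m)$, so (7.1) gives $\psi\le(L+1)Sd_{W_1}$. Taking the supremum over $m$,

$$\theta r_w\le a_L-\big[\gamma-(L+1)Sd_{W_1}\big]\quad\text{on }F.$$

Choose $L$ so that $a_L-\theta\varepsilon<a$. The bracket has supremum $a_{L+1}\ge a$, so at some point $y$ it exceeds both $0$ and $a_L-\theta\varepsilon$. This point has the required properties. ▌

**Lemma 8.** *Let $E$ be separable, $S$ be nontrivial, and $w$ be a bounded sequence in $E$.*

*(a) At least one of $w$ and $-w$ is accessible.*

*(b) If $w_n\to z\in E^{**}\setminus E$ in the weak\* topology then $w$ is accessible.*

**Proof.** Suppose that $w$ is not accessible. Let $\gamma\in\mathcal{CC}(F)$ satisfy $\gamma\le\delta$ and take a positive value. Choose $R$ as in Lemma 7(a), and let $(x_n)$ be dense in $2RB$. For $\lambda>1$, put

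$$U:=\operatorname{co}\{x_n-\lambda w_n:n\ge1\}\quad\text{and}\quad V:=\operatorname{co}\{\lambda w_n:n\ge1\}.$$

Then $\operatorname{co}(U\cup V)$ contains every $x_n/2$, so its closure contains $RB$. By Lemma 7(b), $a(U)\vee a(V)>0$. By (6.2), $\lambda w$ is not accessible, so $a(V)\le0$ by Lemma 7(c). Hence $a(U)>0$.

Apply Lemma 7(c) to the sequence $(x_n-\lambda w_n)$, which is uniformly within $2R$ of $-\lambda w$. We obtain $y_\lambda\in F$ such that

$$\gamma(y_\lambda)>0\quad\text{and}\quad r_{-\lambda w}(y_\lambda)\le2R+1.\tag{8.1}$$

Here $R$ depends on $\gamma$ but not on $\lambda$.

(a) Since $S$ is nontrivial, we may take $\gamma=\delta$. By (8.1) and (6.2), $\inf_Fr_{-w}\le(2R+1)/\lambda$ for all $\lambda>1$. So $-w$ is accessible.

(b) Still supposing that $w$ is not accessible, we derive a contradiction. By (a) and (6.4), $-z\in\overline{\pi(F)}$. This set is affine and contains $0$, so it also contains $z$. Choose $\zeta\in E^{***}$ of norm $1$ that vanishes on $E$ and satisfies $\zeta(z)>0$. Then $\gamma:=\zeta\circ\pi$ takes a positive value, and $\gamma\le\delta$ by (6.1). For this $\gamma$, (8.1) and (6.4) give $\|\pi y_\lambda+\lambda z\|\le2R+1$. Hence

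$$0<\gamma(y_\lambda)\le2R+1-\lambda\zeta(z),$$

which is impossible for large $\lambda$. ▌

**Theorem 9.** *Let $E$ be separable, $S:\mathcal{CLB}(E)\to\mathcal{CC}(F)$ be a nontrivial morphism, and $\pi$ be as in Lemma 6. Then (0.5) holds for every $z\in E^{**}$ that is the weak\* limit of a sequence in $E$. In particular, every such $z$ belongs to $\overline{\pi(F)}$.*

**Proof.** The inequality "$\le$" in (0.5) follows from Lemma 6(b) and the lower semicontinuity of $f^{**}$.

For the opposite inequality, fix $f\in\mathcal{CLB}(E)$. We first find an accessible sequence $w$ such that

$$w_n\to z\ \text{ weak*}\quad\text{and}\quad\limsup_nf(w_n)\le f^{**}(z).\tag{9.1}$$

If $z\in E$, the constant sequence will do, by Lemma 6(c). Otherwise, let $(z_n)$ be a sequence in $E$ with weak\* limit $z$, and put

$$Z_m:=\operatorname{co}\{z_n:n\ge m\}\quad\text{and}\quad g_m:=\big(f-f^{**}(z)\big)\vee d_{Z_m}.$$

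By (0.4), $g_m^{**}(z)\le0$, and so $\inf_Eg_m\le0$. Choose $w_m$ with $g_m(w_m)<1/m$. Then $w$ is bounded and satisfies (9.1). It is accessible by Lemma 8(b).

Let $\Lambda$ be a Lipschitz constant for $f$ on $W_1+B$. Given $0<\varepsilon<1$, choose $y$ with $r_w(y)<\varepsilon$. By (6.4), $\|\pi y-z\|<\varepsilon$. For every $m$, $W_m+\varepsilon B\in\mathcal U_y$, so

$$Sf(y)\le\sup_{n\ge m}f(w_n)+\Lambda\varepsilon.$$

By (9.1), $Sf(y)\le f^{**}(z)+\Lambda\varepsilon$. Letting $\varepsilon\to0$ completes the proof. ▌

If $S$ is trivial then $\pi(F)$ is dense in $E$ by Lemma 6(c). If, moreover, $\nu=\|\pi(\cdot)\|$ is coercive then the linear part of $\pi$ is bounded below. Thus

$$S\text{ trivial and }\nu\text{ coercive}\quad\Longrightarrow\quad\pi\text{ is an affine isomorphism of }F\text{ onto }E.\tag{9.2}$$

**Theorem 10.** *Let $E$ be separable. Then (a) and (b) are equivalent.*

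*(a) $E$ has no subspace isomorphic to $\ell^1$.*

*(b) For every $F$ and every reduced morphism $S:\mathcal{CLB}(E)\to\mathcal{CC}(F)$, either $Sf=f\circ\pi$ for all $f$, with $\pi$ an affine isomorphism of $F$ onto $E$, or $Sf=f^{**}\circ\pi$ for all $f$, with $\pi$ an affine isomorphism of $F$ onto $E^{**}$.*

**Proof.** Suppose that (a) holds and $S$ is reduced. If $S$ is trivial, use (9.2). Otherwise, Theorems 1 and 9 show that (0.5) holds for all $z\in E^{**}$. Taking $f=\|\cdot\|$, we see that the unit ball of $E^{**}$ lies in the closure of the image under $\pi$ of the bounded set $\{\nu<2\}$. By the usual iteration from the proof of the open mapping theorem, $\pi$ maps $F$ onto $E^{**}$.

Since $Sx^*(y)=\langle x^*,\pi y\rangle$ and $S$ is reduced, $\pi$ is injective. So it is an affine isomorphism. Since $Sf$ and $\pi^{-1}$ are continuous, (0.5) now says that $f^{**}=Sf\circ\pi^{-1}$.

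Suppose next that (a) fails. Then $E^{**}$ contains a copy of $(\ell^\infty)^*$, so its cardinality is at least $2^{\mathfrak c}$. On the other hand, $\mathcal{CLB}(E)$ has cardinality $\mathfrak c$. We use a Löwenheim–Skolem construction.

Fix $z\in E^{**}\setminus E$, and build an increasing family $(F_\alpha)_{\alpha<\omega_1}$ of closed subspaces of $E^{**}$, each of cardinality $\mathfrak c$, with $F_0=E+\mathbb Rz$. By (0.6), we can arrange the following. For all $y\in F_\alpha$, all coercive $f,g\in\mathcal{CLB}(E)$ and all $n\ge1$, there exist $u,v\in F_{\alpha+1}$ and $t\in(0,1)$ with

$$y=tu+(1-t)v\quad\text{and}\quad tf^{**}(u)+(1-t)g^{**}(v)<(f^{**}\wedge g^{**})(y)+1/n.$$

Then $F:=\bigcup_\alpha F_\alpha$ is a closed subspace of cardinality $\mathfrak c$, and $Sf:=f^{**}|_F$ is a reduced morphism. Taking $f\in E^*$ shows that any map $\pi$ as in (b) would be the inclusion of $F$ in $E^{**}$. Since $E\ne F\ne E^{**}$, (b) fails. ▌

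## The case of a separable target

We now drop the assumption that $S$ is reduced, and suppose instead that $F$ is separable. Fix an uncountable family $\mathcal N$ of infinite subsets of $\mathbb N$, any two of which have finite intersection. We use it in the same way as in the classical proofs that $\ell^\infty/c_0$ and the Calkin algebra are large.

**Theorem 11.** *Let $E$ be separable and nonreflexive. There exist a separable Banach space $F$ and a nontrivial morphism $S:\mathcal{CLB}(E)\to\mathcal{CC}(F)$ if, and only if, $E^{**}$ is separable.*

**Proof.** If $E^{**}$ is separable, take $S$ to be biconjugation.

Conversely, let $F$ be separable and $S$ be nontrivial. Suppose that a sequence $(e_n)$ in $E$ is equivalent to the unit vector basis of $\ell^1$. By the Hahn–Banach theorem, there exists $\kappa>0$ such that each $A\in\mathcal N$ admits $x_A^*\in E^*$, of norm at most $1$, with $\langle e_n,x_A^*\rangle=3\kappa$ for $n\in A$ and $\langle e_n,x_A^*\rangle=0$ for $n\notin A$.

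By Lemma 8(a), there exists $y_A\in F$ with $r_w(y_A)<\kappa$, where $w$ is one of the two sequences $\pm(e_n)_{n\in A}$. If $A'\in\mathcal N$ and $A'\ne A$ then (6.3), applied to $\pm x_A^*$, gives

$$|\langle x_A^*,\pi y_A\rangle|\ge2\kappa\quad\text{and}\quad|\langle x_A^*,\pi y_{A'}\rangle|\le\kappa.$$

So the points $\pi y_A$ are at mutual distance at least $\kappa$, which contradicts the separability of $\pi(F)$.

Thus $E$ does not contain $\ell^1$. By Theorems 1 and 9, the separable set $\pi(F)$ is dense in $E^{**}$. ▌

**Theorem 12.** *Suppose that $E$ is isomorphic to $E\times E$, and that there is an uncountable family $(P_\alpha)$ of bounded projections on $E$, with ranges isomorphic to $E$, such that $P_\alpha P_\beta$ is compact whenever $\alpha\ne\beta$. If $F$ is separable then every morphism $S:\mathcal{CLB}(E)\to\mathcal{CC}(F)$ is trivial. This applies to $E=\ell^p$ and $E=L^p[0,1]$ for $1\le p<\infty$.*

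**Proof.** Define $a(\cdot)$ using $\gamma=\delta$, and call a closed subspace $M$ of $E$ *thin* if $a(M\cap nB)\le0$ for all $n$. By Lemma 7(a), it suffices to prove that $E$ is thin.

We first show that if $(Q_\alpha)$ is any family of bounded projections with $Q_\alpha Q_\beta$ compact for $\alpha\ne\beta$ then all but countably many of their ranges are thin. If not, there is an integer $n$ such that, for uncountably many $\alpha$,

$$\|Q_\alpha\|\le n\quad\text{and}\quad a(U_\alpha)>0,\quad\text{where }U_\alpha:=Q_\alpha(E)\cap nB.$$

Take two such indices $\alpha\ne\beta$, and let $K$ be the closure of $Q_\alpha Q_\beta(nB)$, a compact convex set. If $x\in E$, $u\in U_\alpha$ and $v\in U_\beta$ then $Q_\alpha v\in K$ and

$$\|x-Q_\alpha v\|\le\|x-u\|+n\|u-v\|\le(n+1)\big(\|x-u\|+\|x-v\|\big).$$

Hence $\delta\le Sd_K\le(n+1)(Sd_{U_\alpha}+Sd_{U_\beta})$. So the open sets $\{\delta>(2n+2)Sd_{U_\alpha}\}$ are pairwise disjoint. They are nonempty because $a(U_\alpha)>0$. This contradicts the separability of $F$.

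Now write $E=E_1\oplus E_2$, with both summands isomorphic to $E$. Transferring the given projections to $E_2$, we may suppose that they vanish on $E_1$ and have ranges in $E_2$. Let $V_\alpha$ be an isomorphism of $P_\alpha(E)$ onto $E_1$, and put $Q_\alpha:=P_\alpha+V_\alpha P_\alpha$. Then $Q_\alpha Q_\beta=Q_\alpha P_\alpha P_\beta$, so the $Q_\alpha$ are projections with compact pairwise products. Consequently, for some $\alpha$, both $P_\alpha(E)$ and $Q_\alpha(E)$ are thin.

For $x\in E_1$ and $u:=V_\alpha^{-1}x$, we have $x=\frac12(2Q_\alpha u)+\frac12(-2u)$. So each ball of $E_1$ lies in the convex hull of a ball of $Q_\alpha(E)$ and a ball of $P_\alpha(E)$. By Lemma 7(b), $E_1$ is thin. By symmetry, $E_2$ is thin, and a further application of Lemma 7(b) shows that $E$ is thin.

For $\ell^p$, use the coordinate projections onto the sets $A\in\mathcal N$. For $L^p[0,1]$, identified with $L^p(\{0,1\}^{\mathbb N})$, use the conditional expectations with respect to the coordinates in $A\in\mathcal N$. In both cases the pairwise products have finite rank. ▌

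**Remark 13.** Let $E$ be $c_0$, $C[0,1]$, $\ell^p$ or $L^p[0,1]$ with $1\le p<\infty$. By Theorems 11 and 12 and (9.2), a morphism with $F$ separable and $S\|\cdot\|$ coercive is composition with an affine isomorphism of $F$ onto $E$. For James's quasi-reflexive space, biconjugation shows that this conclusion fails.

The separability of $F$ is needed for every infinite-dimensional $E$. Let $F$ be the ultrapower of $E$ along a free ultrafilter $\mathcal V$ on $\mathbb N$, and put $Sf([x_n]):=\lim_{\mathcal V}f(x_n)$. Conditions (S1) and (S3) are clear. For (S2), convexity in $t$ shows that, on a bounded set and up to any prescribed error, the infimum in (0.6) can be restricted to a compact subinterval of $(0,1)$. Coercivity then keeps the points $u$ and $v$ bounded, so the decompositions pass to the ultrapower. A bounded sequence with no Cauchy subsequence shows that this morphism is nontrivial.

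We do not know whether some separable reflexive space has a nontrivial morphism with separable target.
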